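\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Eh}{\widehat{\mathbb E}}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Sph}{\mathcal S^{d-1}}
\newcommand{\ts}{\theta^\star}
\newcommand{\Gh}{\widehat{\mathcal G}}
\newcommand{\Gb}{\overline{\mathcal G}}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Full-Batch Gradient Descent from One Matrix Estimate:\\ Short Proofs of Linear Sample Complexity in Single-Index Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reusing data can lower the number of samples that a gradient method needs. Kova\v{c}evi\'c, Ji, Wu, Soltanolkotabi and Mondelli proved this for a $d$-dimensional single-index model with truncated quadratic activation. One-pass SGD needs $n\gtrsim d\log d$ samples in this model, whereas $n\gtrsim d$ samples give weak recovery by full-batch spherical gradient flow and strong recovery by full-batch gradient descent from small initialization. We give short, self-contained proofs of both theorems. A single net argument shows that the truncated spectral matrix concentrates uniformly over the signal, and the uniform bounds needed for both losses follow from it by algebra. We then analyze the flow by comparing two trajectories, and gradient descent by one Lyapunov function that covers both the growth of the norm and the final convergence. The proofs also give more: the flow reaches overlap $1-O(d/n)$ and converges after time $O(\log d)$, and the step size of gradient descent need not depend on the truncation level.
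\end{abstract}

\section{Introduction}

How much does a gradient method gain from seeing the same samples many times? The \emph{Gaussian single-index model} is a non-convex problem in which this question has a precise answer. One observes $n$ independent pairs
\begin{equation}\label{eq:model}
x_i\sim\mathcal N(0,I_d),\qquad y_i=\sigma(\ip{x_i}{\ts}),\qquad \norm{\ts}=1,
\end{equation}
and estimates $\ts$. When $\sigma$ is a quadratic or a truncated quadratic, one-pass spherical SGD with step size $\lesssim 1/d$ needs $n\gtrsim d\log d$ samples to reach constant overlap with $\ts$ \citep[Theorem 1.4]{BGJ}.

\citet{KJWSM} showed that, for the truncated activation, full-batch methods remove the logarithm. They prove two positive theorems for $n\gtrsim d$. The first says that spherical gradient flow on the correlation loss weakly recovers $\ts$. Its proof combines a VC bound, the spectral analysis of a matrix that moves with the iterate, and the center-stable manifold theorem. The second says that gradient descent (GD) on the squared loss converges geometrically to $\pm\ts$ after $O(\log d)$ steps. Its proof uses a multiscale covering for the discontinuous gradient, and a second concentration bound based on VC-subgraph entropy, chaining and Bousquet's inequality. It then treats angle reduction, norm growth, angle preservation and local convergence separately. This leads us to ask:
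\begin{enumerate}
\item \emph{Which property of the sample is responsible for these two theorems?}
\item \emph{Given that property, can the dynamics be followed by direct computation?}
\end{enumerate}

\subsection{Our contributions}

We reprove both theorems at full strength. The property we use is that, for truncation level $M$ and $n\gtrsim dM^2\log M$,
\begin{equation}\label{eq:key}
\frac1n\sum_{i=1}^n\min\{\ip{x_i}{u}^2,M\}\,x_ix_i^\top\ \approx\ \norm u^2I+2uu^\top\qquad\text{for all }\norm u\le3,
\end{equation}
up to a small constant in operator norm. This follows from a net and Bernstein's inequality. Three observations do the rest.
\begin{itemize}
\item \emph{The estimate controls its own truncation error.} The right side of \eqref{eq:key} is homogeneous in $u$, and the left side fails to be so only because of truncated samples. Comparing $u$ with $\sqrt2u$ shows that these samples are negligible, whatever weights of size $O(M)$ they carry. Hence the kink of the activation needs no analysis (Proposition \ref{prop:weights}).
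\item \emph{Two trajectories on a meridian repel each other near the equator.} So at most one of them stays there forever. This replaces the stable manifold theorem and also bounds the running time of the flow, which \citet[Section 5]{KJWSM} left open (Theorem \ref{thm:flow}).
\item \emph{The ratio $\norm{\theta-\ts}^2/\ip{\theta}{\ts}$ contracts at every GD step} once $\theta$ is within $45^\circ$ of $\ts$, however small $\norm\theta$ is. Norm growth and local convergence become one computation (Theorem \ref{thm:gd}).
\end{itemize}
We also give a one-paragraph proof of the negative result of \citet{KJWSM} for the untruncated activation (Theorem \ref{thm:neg}). The appendices contain complete proofs. They use no result of that paper, and their only probabilistic inputs are the textbook facts in Appendix \ref{app:facts}.

\subsection{Related work}

\paragraph{Truncation in phase retrieval.}
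Truncated spectral matrices were used by \citet{CC} to reach linear sample size, and their spectrum for a fixed signal is known precisely \citep{LL,MM}. The closest precedent for \eqref{eq:key} is \citet[Lemmas 3.1--3.6]{LCW}, who prove uniform bounds for covariance matrices weighted by monomials and continuous cutoffs, and deduce a benign landscape for a modified loss. Estimates of this type are therefore not new; what we add is that one of them implies all the others needed here, including those with discontinuous weights. \citet{FJL} likewise base a landscape analysis on one deterministic condition, in their case on the untruncated fourth-moment tensor. Sharp proportional thresholds, which we do not pursue, are studied by \citet{MW} for GD and by \citet{CSX} for randomly initialized message passing.

\paragraph{Dynamics from random initialization.}
Almost sure avoidance of saddle points is usually derived from the stable manifold theorem \citep{LSJR,PP}. Our argument is an instance of the classical cone criterion of hyperbolic dynamics \citep{KH}. The idea of bounding the width of the trapped set by coupling two trajectories is taken from \citet{JGNKJ}. For GD, we keep from \citet{KJWSM} the observation of \citet{SS} that the first steps from a small initialization form a power iteration. Splitting the population update into signal and orthogonal parts is standard; see \citet{CCFM}.

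\section{Problem setup}

\paragraph{Notation.}
We write $\Sph$ for the unit sphere, $\norm\cdot$ for the Euclidean or operator norm, and $\Eh[h]=\frac1n\sum_ih(x_i)$ for the sample average of a function of $x$. The symbol $\E$ is the expectation over $x\sim\mathcal N(0,I_d)$. Given $\theta\in\R^d$, we set
\[
a=\ip x\theta,\qquad b=\ip x\ts,\qquad m=\ip\theta\ts,
\]
and $u^\perp$ denotes the component of a vector $u$ orthogonal to $\ts$. Two matrices recur:
\[
A^\star=2\,\Eh[\sigma(b)xx^\top],\qquad \bar A=2\,\E[b^2xx^\top]=2I+4\ts{\ts}^\top.
\]
Constants $C,c>0$ do not depend on $n,d,M$. The initialization is always independent of the data.

\paragraph{Activations.}
The \emph{hard truncation} is $\sigma_M(z)=\min\{z^2,M\}$, with $\sigma_M'(z)=2z\one\{z^2<M\}$. A \emph{smooth truncation} is
\begin{equation}\label{eq:smooth}
\sigma(z)=\int_0^{z^2}\varphi(u)\,du,
\end{equation}
where $\varphi:[0,\infty)\to[0,1]$ is smooth, equals $1$ on $[0,M]$, vanishes on $[2M,\infty)$, and satisfies $|\varphi'|\le\kappa/M$ for a fixed numerical constant $\kappa$.

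\paragraph{Optimization algorithms.}
Spherical gradient flow on the correlation loss $-\Eh[\sigma(b)\sigma(a)]$ is
\begin{equation}\label{eq:flow}
\dot\theta=f(\theta):=(I-\theta\theta^\top)\,\Eh[\sigma(b)\sigma'(a)x].
\end{equation}
Gradient descent on the squared loss $\frac12\Eh[(\sigma(a)-\sigma(b))^2]$ is
\begin{equation}\label{eq:gd}
\theta_{t+1}=\theta_t-\eta\,\Gh(\theta_t),\qquad \Gh(\theta):=\Eh[(\sigma(a)-\sigma(b))\sigma'(a)x].
\end{equation}
\emph{Weak recovery} means that the normalized overlap stays bounded away from zero as $d$ grows, and \emph{strong recovery} means convergence to $\ts$ or $-\ts$. Since $\sigma$ is even, replacing $\ts$ by $-\ts$ changes neither algorithm.

\section{Sample complexity of spherical gradient flow}

\subsection{Without truncation, $o(d\log d)$ samples fail}

We begin with the result of \citet[Section 3.1]{KJWSM} that explains why the activation is truncated.

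\begin{thm}\label{thm:neg}
Let $\sigma(z)=z^2$ and $n=o(d\log d)$, and let $\theta(t)$ solve \eqref{eq:flow} with $\theta(0)\sim{\rm Unif}(\Sph)$. Then, almost surely, $\lim_{n\to\infty}\lim_{t\to\infty}|\ip{\theta(t)}\ts|=0$.
\end{thm}

\noindent\emph{Proof sketch.}
The flow converges to a top eigenvector of $A^\star$, whose overlap with $\ts$ is at most $\norm{A^\star\ts}/\norm{A^\star}$. The numerator is $O(1+\sqrt{d/n})$, and the sample with the largest label makes the denominator at least $d\log n/n$. See Appendix \ref{app:neg}. \hfill$\square$

\subsection{With truncation, $O(d)$ samples suffice}

\begin{thm}\label{thm:flow}
Let $\sigma$ be the smooth truncation \eqref{eq:smooth}, with $M\ge C$, $d\ge3$ and $n\ge CdM^2\log M$. Let $\theta(t)$ solve \eqref{eq:flow} with $\theta(0)\sim{\rm Unif}(\Sph)$. With probability at least $1-3e^{-d^{1/3}}$ over the data, the following hold.
\begin{enumerate}
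\item Almost surely over $\theta(0)$, the limit $\theta_\infty=\lim_{t\to\infty}\theta(t)$ exists and
\[
|\ip{\theta_\infty}\ts|\ge1-Cd/n.
\]
\item For each $\zeta\in(0,1)$, with probability at least $1-\zeta$ over $\theta(0)$,
\[
\norm{\theta(t)-\theta_\infty}\le e^{-2(t-\bar t)}\qquad\text{for all }t\ge\bar t:=4+\tfrac12\log(\sqrt d/\zeta).
\]
\end{enumerate}
\end{thm}

The theorem of \citet[Section 3.2]{KJWSM} assumes that $d$ is large and $n\ge CM^4d$. It gives limiting overlap at least $1-C(e^{-M/2}+(d/n)^{1/5})$ with probability $1-\exp(-cd^{1/5})$, and so it follows from the first claim.

\medskip\noindent\emph{Proof sketch.}
By \eqref{eq:key}, the field $f$ equals $4m(\ts-m\theta)$ up to an error that is small and has a small Lipschitz constant. In the band $|m|\le0.1$, two trajectories that start on the same meridian separate at rate $e^{2t}$. The points that remain in the band until time $T$ therefore form a set of measure at most $\sqrt d\,e^{-2T}$. Outside the band, $|m|$ rises to $0.9$ in constant time, and from then on the flow is a contraction. Its limit lies within $\norm{f(\ts)}/2=O(\sqrt{d/n})$ of $\pm\ts$. See Appendix \ref{app:flow}. \hfill$\square$

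\section{Strong recovery in logarithmically many steps}

\begin{thm}\label{thm:gd}
Let $\sigma=\sigma_M$, with $M\ge C$, $d\ge C$ and $n\ge CdM^2\log M$. Let $\theta_t$ follow \eqref{eq:gd} with $0<\eta\le10^{-4}$ and $\theta_0\sim{\rm Unif}(r_0\Sph)$, where $0<r_0\le d^{-12}$. With probability at least $1-2/d^2$, for one of the two signs,
\[
\norm{\theta_t\pm\ts}^2\le8\,(1-\eta/2)^{t-\bar t}\qquad\text{for all }t\ge\bar t:=\lceil5\log(1/r_0)/\eta\rceil.
\]
\end{thm}

The theorem of \citet[Section 4]{KJWSM} is the case $r_0=d^{-15}$, $\eta\le c/M^2$, $n\ge CM^4d$, in which $\bar t\le76\log d/\eta$.

\medskip\noindent\emph{Proof sketch.}
Let $\Gb$ be the population gradient for the \emph{untruncated} activation. By \eqref{eq:key}, $\Gh-\Gb$ is small relative to both $\norm\theta$ and $\norm{\theta-\ts}$. Within $\log d/\eta$ steps, a power iteration brings $\theta_t$ within $45^\circ$ of $\ts$, up to sign. We then use
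\begin{equation}\label{eq:V}
V(\theta)=\frac{\norm{\theta-\ts}^2}{\ip\theta\ts}.
\end{equation}
Along $\dot\theta=-\Gb(\theta)$ one has $\dot V\le-2V$ on the whole half-space $m>0$. In the $45^\circ$ cone, which the iterates never leave, this decay survives the sampling error and the discretization. On entry $V\le4r_0^{-2}$, which accounts for $\bar t$. See Appendix \ref{app:gd}. \hfill$\square$

\medskip
The function $V$ is increasing in the hyperbolic distance from $\theta$ to $\ts$ in the half-space $m>0$. In that geometry the origin is infinitely far away, so leaving the origin already counts as progress towards $\ts$.

\section{Concluding remarks}

The success of full-batch gradient methods at $n\simeq d$ in this model rests on the uniform estimate \eqref{eq:key}. Once it holds, both algorithms are small perturbations of explicit polynomial dynamics.

Some questions remain. Our constants are far from the true threshold in $n/d$. Theorem \ref{thm:gd} still needs a small initialization: the two-trajectory argument requires a Lipschitz error, and the gradient of the hard truncation is discontinuous. It would also be interesting to find an analogue of \eqref{eq:V} for multi-index models.

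\appendix

\section{Concentration estimates}

\subsection{Preliminary results}\label{app:facts}

We use the following standard facts. For (F1) and (F2) see \citet[Sections 2.8, 4.2 and 4.4]{V}; for (F3) see \citet[Theorem 5.6]{BLM} and \citet[Lemma 1]{LM}.
\begin{enumerate}
\item[(F1)] For $\rho\le1$, the ball of radius $3$ in $\R^d$ contains a $\rho$-net of size at most $(9/\rho)^d$. The sphere contains a $1/4$-net $\mathcal V$ of size at most $9^d$, and $\norm B\le2\max_{v\in\mathcal V}|v^\top Bv|$ for every symmetric $B$.
\item[(F2)] (Bernstein.) If $|h(x)|\le M\ip xv^2$ for a unit vector $v$, and $0<\epsilon\le M$, then $\Pp(|\Eh h-\E h|>\epsilon)\le2e^{-cn\epsilon^2/M^2}$.
\item[(F3)] A $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by more than $\sqrt{2t}$ with probability at most $e^{-t}$. Also, $\Pp(\norm x^2\le d/2)\le e^{-d/16}$.
\item[(F4)] If $d\ge3$, $\theta\sim{\rm Unif}(\Sph)$ and $v$ is a fixed unit vector, then $\ip\theta v$ has density at most $\sqrt{d/(2\pi)}$ and is independent of the direction of $\theta-\ip\theta vv$.
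\end{enumerate}

The first lemma concerns the single point $\ts$. It is not needed for Theorem \ref{thm:gd}.

\begin{lemma}\label{lem:target}
Let $\sigma$ be the quadratic or a smooth truncation. With probability at least $1-e^{-d}-e^{-n^{1/3}}$, we have $\Eh[b^6]\le C$ and $\norm{f(\ts)}\le C\sqrt{d/n}$.
\end{lemma}

\begin{proof}
The $\ell_6$ norm of $(b_1,\dots,b_n)$ is $1$-Lipschitz with mean at most $(15n)^{1/6}$, so (F3) with $t=n^{1/3}$ gives the first bound. The $x_i^\perp$ are independent of the $b_i$. Given the latter, $f(\ts)=\Eh[\sigma(b)\sigma'(b)x^\perp]$ is therefore distributed as $\tau Z/\sqrt n$, where $Z$ is standard Gaussian in dimension $d-1$ and $\tau^2=\Eh[\sigma(b)^2\sigma'(b)^2]\le4\Eh[b^6]$. By (F3), $\norm Z\le3\sqrt d$ with probability at least $1-e^{-d}$.
\end{proof}

\subsection{Uniform concentration of weighted covariance matrices}

Define $D(u)=\Eh[\sigma_M(\ip xu)xx^\top]$ and $K(u)=\E[\ip xu^2xx^\top]=\norm u^2I+2uu^\top$.

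\begin{lemma}\label{lem:net}
For $\epsilon\in(0,1)$ there is $C_\epsilon$ such that, if $M\ge C_\epsilon$ and $n\ge C_\epsilon dM^2\log M$, then with probability at least $1-e^{-d}$,
\[
\norm{D(u)-K(u)}\le18\epsilon\qquad\text{for all }\norm u\le3.
\]
\end{lemma}

\begin{proof}
Let $\mathcal U$ and $\mathcal V$ be the nets of the ball and of the sphere in (F1), with $\rho=\epsilon M^{-3/2}$. By (F2), the sample averages of all the functions
\[
\sigma_M(\ip x{u'})\ip xv^2,\qquad M(\ip xv^2-M)_+,\qquad \ip xv^2\qquad(u'\in\mathcal U,\ v\in\mathcal V)
\]
are within $\epsilon$ of their means, except with probability $6(81/\rho)^de^{-cn\epsilon^2/M^2}\le e^{-d}$. Since $z^2-\sigma_M(z)=(z^2-M)_+\le z^6/M^2$, the first mean is within $C/M^2$ of $v^\top K(u')v$, and the second is at most $15/M$. For large $M$ we obtain
\[
|v^\top(D(u')-K(u'))v|\le2\epsilon,\qquad \Eh[M(\ip xv^2-M)_+]\le2\epsilon,\qquad \norm{\Eh[xx^\top]}\le4.
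\]
Given $\norm u\le3$, take $u'\in\mathcal U$ with $\norm{u-u'}\le\rho$. The function $\sigma_M$ is $2\sqrt M$-Lipschitz with values in $[0,M]$, and $\ip xv^2\le M+(\ip xv^2-M)_+$. Hence
\[
|\sigma_M(\ip xu)-\sigma_M(\ip x{u'})|\,\ip xv^2\le2M^{3/2}|\ip x{u-u'}|+M(\ip xv^2-M)_+.
\]
Averaging, and using $\Eh|\ip x{u-u'}|\le2\rho$, gives $|v^\top(D(u)-D(u'))v|\le6\epsilon$. Also $\norm{K(u)-K(u')}\le18\rho\le\epsilon$. Thus $|v^\top(D(u)-K(u))v|\le9\epsilon$ for all $v\in\mathcal V$, and (F1) concludes.
\end{proof}

Let $\mathcal Q=\{(a,b):a^2<M,\ b^2<M\}$ be the square on which no truncation occurs. Let $\bar w(a,b)$ be a linear combination of $a^2,ab,b^2$ with coefficients in $[-2,2]$. We call $w:\R^2\to\R$ an \emph{$L$-truncation of $\bar w$} if $w=\bar w$ on $\mathcal Q$ and $|w|\le LM$ everywhere. No continuity is required.

\begin{proposition}\label{prop:weights}
For $L\ge1$ there is $C_L$ such that, if $M\ge C_L$ and $n\ge C_LdM^2\log M$, then with probability at least $1-e^{-d}$,
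\[
\big\|\Eh[w(a,b)xx^\top]-\E[\bar w(a,b)xx^\top]\big\|\le0.1
\]
simultaneously for all $\norm\theta\le2$, all unit vectors $\ts$, all $\bar w$ as above and all $L$-truncations $w$ of $\bar w$.
\end{proposition}

\begin{proof}
By Lemma \ref{lem:net}, we may assume $\norm{D(u)-K(u)}\le\delta:=0.1/(6L+70)$ for all $\norm u\le3$. Checking the ranges $z^2\le M/2$, $M/2<z^2<M$ and $z^2\ge M$ shows that
\[
M\one\{z^2\ge M\}\le2\sigma_M(z)-\sigma_M(\sqrt2z).
\]
Since $2K(u)=K(\sqrt2u)$, it follows that for $\norm u\le2$,
\begin{equation}\label{eq:tail}
\Eh[M\one\{\ip xu^2\ge M\}xx^\top]\preceq2D(u)-D(\sqrt2u)\preceq3\delta I.
\end{equation}
Using $ab=2(\frac{a+b}2)^2-\frac12a^2-\frac12b^2$, write $\bar w=c_1a^2+c_2b^2+c_3(\frac{a+b}2)^2$ with $\sum_j|c_j|\le10$. Put $\tilde w=c_1\sigma_M(a)+c_2\sigma_M(b)+c_3\sigma_M(\frac{a+b}2)$. The bound on $D-K$ at $\theta$, $\ts$ and $(\theta+\ts)/2$ gives
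\[
\norm{\Eh[\tilde wxx^\top]-\E[\bar wxx^\top]}\le10\delta.
\]
Since $w=\tilde w$ on $\mathcal Q$, we have $|w-\tilde w|\le(L+10)M(\one\{a^2\ge M\}+\one\{b^2\ge M\})$. So \eqref{eq:tail} gives $\norm{\Eh[(w-\tilde w)xx^\top]}\le6(L+10)\delta$. The two errors add up to $0.1$.
\end{proof}

\section{Proof of Theorem \ref{thm:neg}}\label{app:neg}

The solution of \eqref{eq:flow} is $e^{tA^\star}\theta(0)/\norm{e^{tA^\star}\theta(0)}$. Almost surely it converges to a unit vector $v$ with $A^\star v=\norm{A^\star}v$, and then $|\ip v\ts|\le\norm{A^\star\ts}/\norm{A^\star}$. On the event of Lemma \ref{lem:target},
\[
\norm{A^\star\ts}=\norm{2\Eh[b^4]\ts+f(\ts)}\le C(1+\sqrt{d/n}).
\]
For large $n$ we have $\Pp(b^2\ge\log n)\ge n^{-2/3}$. Hence, except with probability $e^{-n^{1/3}}+ne^{-d/16}$, some $i$ has $b_i^2\ge\log n$ and every $i$ has $\norm{x_i}^2\ge d/2$. In that case $\norm{A^\star}\ge\frac2n\max_ib_i^2\norm{x_i}^2\ge d\log n/n$. All the failure probabilities are summable in $n$, because $d\ge\sqrt n$ eventually. By Borel--Cantelli, almost surely for all large $n$,
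\[
|\ip v\ts|\le C\big(\beta+\sqrt{\beta/\log n}\big),\qquad \beta:=\frac n{d\log n}\le\max\Big\{\frac1{\log n},\frac n{d\log d}\Big\}\to0.
\]
The last inequality follows by considering $n\le d$ and $n>d$. \hfill$\square$

\section{Proof of Theorem \ref{thm:flow}}\label{app:flow}

We have $\sigma''(z)=2\varphi(z^2)+4z^2\varphi'(z^2)$, so $|\sigma''|\le2+8\kappa$, and $0\le\sigma\le2M$. Thus $\sigma(b)\sigma''(a)$ is an $L$-truncation of $2b^2$ with $L=4+16\kappa$. We fix data for which Proposition \ref{prop:weights} and Lemma \ref{lem:target} hold; this has probability at least $1-3e^{-d^{1/3}}$.

The map $g(\theta)=\Eh[\sigma(b)\sigma'(a)x]-\bar A\theta$ vanishes at $0$. By Proposition \ref{prop:weights}, its Jacobian $\Eh[\sigma(b)\sigma''(a)xx^\top]-\bar A$ has norm at most $0.1$ on the unit ball. Put $\xi(\theta)=(I-\theta\theta^\top)g(\theta)$. For $\theta,\theta'\in\Sph$ we have $\norm{\theta\theta^\top-\theta'\theta'^\top}\le2\norm{\theta-\theta'}$, and so
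\begin{equation}\label{eq:field}
f(\theta)=4m\ts-4m^2\theta+\xi(\theta),\qquad\norm{\xi(\theta)}\le0.1,\qquad\norm{\xi(\theta)-\xi(\theta')}\le0.3\norm{\theta-\theta'}.
\end{equation}
For two such points, write $m'=\ip{\theta'}\ts$, $\Delta=\theta-\theta'$ and $p=m-m'=\ip\Delta\ts$.

\paragraph{Leaving the equator.}
Let $B_T$ be the closed set of initial points whose trajectory satisfies $|m|\le0.1$ on $[0,T]$. Consider two trajectories started in $B_T$. On $[0,T]$ we have $\norm{4m^2\theta-4m'^2\theta'}\le(0.8+0.04)\norm\Delta$, so \eqref{eq:field} gives $\norm{\dot\Delta-4p\ts}\le2\norm\Delta$. Let
\[
Q=p^2-\norm{\Delta^\perp}^2=2p^2-\norm\Delta^2.
\]
The vector $p\ts-\Delta^\perp$ has norm $\norm\Delta$, and therefore
\[
\dot Q=2\ip{p\ts-\Delta^\perp}{\dot\Delta}\ge8p^2-4\norm\Delta^2=4Q.
\]
Suppose that both initial points lie on one meridian $\{\mu\ts+\sqrt{1-\mu^2}\,u:|\mu|\le1\}$, where $u\perp\ts$ is a unit vector. The function $\sqrt{1-\mu^2}$ is $\frac12$-Lipschitz for $|\mu|\le0.1$, so
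\[
\tfrac34p(0)^2\le Q(0)\le e^{-4T}Q(T)\le0.04\,e^{-4T}.
\]
On each meridian, then, $B_T$ is confined to an interval of values of $\mu$ of length at most $e^{-2T}$. Conditioning on the meridian and using (F4), we get
\begin{equation}\label{eq:escape}
\Pp(\theta(0)\in B_T)\le\sqrt d\,e^{-2T}.
\end{equation}

\paragraph{Reaching the cap.}
Let $\theta(0)\notin B_T$. After changing the sign of $\ts$ if necessary, $m>0.1$ at some time in $[0,T]$. The change preserves \eqref{eq:field}, and it preserves $\norm{f(\ts)}$ because $f$ is odd. By \eqref{eq:field},
\[
\dot m\ge4m(1-m^2)-0.1\ge0.2\qquad\text{whenever }m\in[0.1,0.9].
\]
So $\theta(t)$ lies in the cap $\{m\ge0.9\}$ for all $t\ge\bar t:=T+4$.

\paragraph{Contraction in the cap.}
Let $\theta,\theta'$ lie in the cap. The unit vector along $\theta+\theta'$ is orthogonal to $\Delta$ and has overlap at least $0.9$ with $\ts$. By Bessel's inequality, $p^2\le0.19\norm\Delta^2$. Since $\ip\theta\Delta=-\ip{\theta'}\Delta=\norm\Delta^2/2$, \eqref{eq:field} gives
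\begin{equation}\label{eq:contract}
\ip{f(\theta)-f(\theta')}\Delta\le4p^2-2(m^2+m'^2)\norm\Delta^2+0.3\norm\Delta^2\le-2\norm\Delta^2.
\end{equation}
Apply this to the trajectories $\theta(t+h)$ and $\theta(t)$. The cap has diameter less than $1$, so $\norm{\theta(t+h)-\theta(t)}\le e^{-2(t-\bar t)}$ for all $t\ge\bar t$ and $h\ge0$. Hence $\theta(t)$ converges to a point $\theta_\infty$ of the cap, and $\norm{\theta(t)-\theta_\infty}\le e^{-2(t-\bar t)}$.

\paragraph{Concluding the argument.}
As the limit of a trajectory, $\theta_\infty$ is a zero of $f$. Applying \eqref{eq:contract} to $\theta_\infty$ and $\ts$ gives $\norm{\theta_\infty-\ts}\le\norm{f(\ts)}/2$. By Lemma \ref{lem:target},
\[
1-\ip{\theta_\infty}\ts=\tfrac12\norm{\theta_\infty-\ts}^2\le Cd/n.
\]
By \eqref{eq:escape}, almost every initial point lies outside some $B_T$, which proves the first claim. Taking $T=\frac12\log(\sqrt d/\zeta)$ proves the second. \hfill$\square$

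\section{Proof of Theorem \ref{thm:gd}}\label{app:gd}

Here $\sigma=\sigma_M$. Let $v$ be a unit top eigenvector of $A^\star$. We work on the event where Proposition \ref{prop:weights} holds with $L=4$ and
\begin{equation}\label{eq:event}
\Eh\norm x^4\le d^5/2,\qquad|\ip{\theta_0}v|\ge r_0d^{-5/2}.
\end{equation}
By Markov's inequality (with $\E\norm x^4\le3d^2$) and (F4), this event fails with probability at most $e^{-d}+6d^{-3}+d^{-2}\le2d^{-2}$. We choose the sign of $v$ so that $\ip{\theta_0}v>0$, and then the sign of $\ts$ so that $\ip v\ts\ge0$. The rest of the proof is deterministic.

\subsection{Two approximations of the gradient}

Write $s=\norm\theta^2$ and define
\[
\Gb(\theta)=\E[2a(a^2-b^2)x]=2(K(\theta)-K(\ts))\theta=(6s-2)\theta-4m\ts.
\]

\begin{lemma}\label{lem:grad}
For $\norm\theta\le2$,
\begin{align}
\norm{\Gh(\theta)-\Gb(\theta)}&\le0.1\min\{\norm\theta,\norm{\theta-\ts}\},\label{eq:rel}\\
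\norm{\Gh(\theta)+A^\star\theta}&\le d^5\norm\theta^3.\label{eq:cubic}
\end{align}
\end{lemma}

\begin{proof}
Let $\psi=(\sigma(a)-\sigma(b))\sigma'(a)$, so that $\Gh(\theta)=\Eh[\psi x]$. We have $|\psi|\le2M|a|$ and $|\psi|\le4M|a-b|$ everywhere, and $\psi=2a(a^2-b^2)$ on $\mathcal Q$. Thus $\psi=w_0\,a=w_1\,(a-b)$, where $w_0$ and $w_1$ are $4$-truncations of $\bar w_0=2(a^2-b^2)$ and $\bar w_1=2a(a+b)$. Consequently
\[
\Gh(\theta)=\Eh[w_0xx^\top]\,\theta=\Eh[w_1xx^\top]\,(\theta-\ts).
\]
The same identities hold for $\Gb$ with $\E$ and $\bar w_j$ in place of $\Eh$ and $w_j$, so Proposition \ref{prop:weights} gives \eqref{eq:rel}.

Next, $\Gh(\theta)+A^\star\theta=\Eh[(\psi+2\sigma(b)a)x]$. The coefficient $\psi+2\sigma(b)a$ equals $2a^3$ if $a^2<M$, and $2\sigma(b)a$ otherwise. In both cases it is at most $2|a|^3\le2\norm\theta^3\norm x^3$ in absolute value. Now \eqref{eq:cubic} follows from \eqref{eq:event}.
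\end{proof}

\subsection{Entering the cone}

Let $\mathcal C=\{\theta:0<\norm\theta\le2,\ \norm{\theta^\perp}\le m\}$, and recall $V$ from \eqref{eq:V}.

\begin{lemma}\label{lem:enter}
There is $t_1\le T:=\lfloor\log d/\eta\rfloor$ such that $\theta_{t_1}\in\mathcal C$ and $V(\theta_{t_1})\le4r_0^{-2}$.
\end{lemma}

\begin{proof}
Proposition \ref{prop:weights} with $w=2\sigma(b)$ gives $\norm{A^\star-\bar A}\le0.1$. So the top eigenvalue of $A^\star$ is in $[5.9,6.1]$ and the others are in $[1.9,2.1]$. Moreover $2+4\ip v\ts^2=v^\top\bar Av\ge5.8$, so $v$ is within $15^\circ$ of $\ts$.

By \eqref{eq:cubic}, whenever $\norm{\theta_t}\le d^{-5}$,
\begin{equation}\label{eq:power}
\theta_{t+1}=(I+\eta A^\star)\theta_t+\eta R_t,\qquad\norm{R_t}\le d^{-5}\norm{\theta_t}.
\end{equation}
By induction, $\norm{\theta_t}\le e^{7\eta t}r_0\le d^{-5}$ and \eqref{eq:power} hold for all $t\le T$.

Let $p_t=\ip{\theta_t}v$ and $q_t=\norm{\theta_t-p_tv}$. By \eqref{eq:event}, $p_0>0$ and $q_0/p_0\le d^{5/2}$. Suppose that $t\le T$, $p_t>0$ and $1/2\le q_t/p_t\le d^{5/2}$. Then $\norm{R_t}\le d^{-5}(p_t+q_t)\le0.1\min\{p_t,q_t\}$, and so
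\[
p_{t+1}\ge(1+5.8\eta)p_t,\qquad q_{t+1}\le(1+2.2\eta)q_t,\qquad \frac{q_{t+1}}{p_{t+1}}\le e^{-3\eta}\frac{q_t}{p_t}.
\]
Since $d^{5/2}e^{-3\eta T}<1/2$, the ratio drops below $1/2$ at a first time $t_1\le T$, and $p_{t_1}\ge p_0$. At that time $\theta_{t_1}$ is within $30^\circ$ of $v$, hence within $45^\circ$ of $\ts$, so $\theta_{t_1}\in\mathcal C$. Finally, $\ip{\theta_{t_1}}\ts\ge\norm{\theta_{t_1}}/\sqrt2\ge p_0/\sqrt2\ge r_0^2$ and $\norm{\theta_{t_1}-\ts}^2\le4$.
\end{proof}

\subsection{Geometric decay in the cone}

\begin{lemma}\label{lem:lyap}
If $\theta\in\mathcal C$, then $\theta_+=\theta-\eta\Gh(\theta)$ belongs to $\mathcal C$ and $V(\theta_+)\le(1-\eta/2)V(\theta)$.
\end{lemma}

\begin{proof}
Let $\gamma=1+6\eta(1-s)$, which lies in $[0.99,1.01]$. Then
\[
\theta-\eta\Gb(\theta)=\gamma m\,\ts+(\gamma-4\eta)\,\theta^\perp.
\]
By \eqref{eq:rel}, $\theta_+$ differs from this vector by at most $0.1\eta\norm\theta\le0.2\eta m$. With $m_+=\ip{\theta_+}\ts$, we get
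\begin{equation}\label{eq:m}
m_+\ge(\gamma-0.2\eta)m>0,\qquad\norm{\theta_+^\perp}\le(\gamma-3.8\eta)m\le m_+,\qquad\norm{\theta_+}\le(\gamma+0.1\eta)\norm\theta.
\end{equation}
The factor $\gamma+0.1\eta$ is at most $1$ if $s\ge2$, and at most $\sqrt2$ in any case. So $\norm{\theta_+}\le2$ and $\theta_+\in\mathcal C$.

Let $N=\norm{\theta-\ts}^2=1+s-2m$. Expanding, with $\norm{\theta^\perp}^2=s-m^2$, gives the identities
\begin{align*}
\ip{\Gb(\theta)}{\theta-\ts}+3(1-s)N&=3(1-s)^2+4\norm{\theta^\perp}^2,\\
(1+s+2m)N&=(1-s)^2+4\norm{\theta^\perp}^2.
\end{align*}
As $m>0$, they imply $\ip{\Gb(\theta)}{\theta-\ts}\ge N-3(1-s)N$. The Jacobian of $\Gb$ is $(6s-2)I+12\theta\theta^\top-4\ts{\ts}^\top$, with eigenvalues in $[-6,70]$ on the ball of radius $2$. Since $\Gb(\ts)=0$, \eqref{eq:rel} gives $\norm{\Gh(\theta)}\le71\sqrt N$. Using \eqref{eq:rel} once more, and $\eta\le10^{-4}$,
\[
\norm{\theta_+-\ts}^2=N-2\eta\ip{\Gh(\theta)}{\theta-\ts}+\eta^2\norm{\Gh(\theta)}^2\le(\gamma-2\eta+0.2\eta+71^2\eta^2)N\le(\gamma-1.2\eta)N.
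\]
Dividing by the first inequality in \eqref{eq:m},
\[
V(\theta_+)\le\frac{\gamma-1.2\eta}{\gamma-0.2\eta}\,V(\theta)\le(1-\eta/2)V(\theta).\qedhere
\]
\end{proof}

\subsection{Concluding the argument}

By Lemmas \ref{lem:enter} and \ref{lem:lyap}, $\theta_t\in\mathcal C$ for all $t\ge t_1$. Since $m\le2$ on $\mathcal C$,
\[
\norm{\theta_t-\ts}^2\le2V(\theta_t)\le8r_0^{-2}(1-\eta/2)^{t-t_1}.
\]
Finally $\bar t-t_1\ge4\log(1/r_0)/\eta$, so $(1-\eta/2)^{\bar t-t_1}\le r_0^2$. This proves Theorem \ref{thm:gd}. \hfill$\square$

\end{document}
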